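# Sleeping Bandits with Temporally Dependent Action Sets and Adversarial Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sleeping bandits with adversarial losses when the sets of available actions are dependent over time. Known efficient algorithms with $\sqrt T$ regret need these sets to be i.i.d. Their standard extension to a process with mixing time $\tau$ multiplies the regret by $\sqrt\tau$. We show that this factor is unnecessary. A polynomial-time algorithm, given only an upper bound on $\tau$, has regret
$$O\big(\sqrt{KT\log K}\big)+\tau\cdot\mathrm{poly}(K,\log T).$$
The leading term is that of EXP3 with all $K$ actions always available. The theorem needs neither stationarity nor a Markov property, and it covers hidden Markov, polynomially mixing and corrupted availabilities. The term linear in $\tau$ is unavoidable. Hence, up to $\mathrm{poly}(K,\log T)$ factors, $\sqrt T$ regret is possible exactly when $\tau\lesssim\sqrt T$. The main idea is that dependence makes our estimates noisy only when the observed losses contain a trend, and betting on that trend pays for the noise.

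## 1. Introduction

In a sleeping bandit problem, the learner must choose in each round from a set $S_t$ of available actions. If both the sets and the losses are adversarial, one can compete with the best ranking of the actions in exponential time (Kleinberg et al., 2010). Doing so in polynomial time would give a PAC learner for DNF formulas (Kanade and Steinke, 2014).

Work on efficient algorithms for adversarial losses has therefore taken the sets to be random. The first sublinear bound is due to Kanade et al. (2009), and Neu and Valko (2014) obtained $\tilde O((KT)^{2/3})$. Saha, Gaillard and Valko (2020) reached $\tilde O(K^2\sqrt T)$ for independently available actions, and a $\sqrt T$ rate with a factor exponential in $K$ for general distributions. Schneider and Zimmert (2023) proved $\tilde O(\sqrt{KT})$ for general distributions. Liu et al. (2023) and van Erven et al. (2025) treat linear losses.

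All these results assume that $S_1,S_2,\dots$ are independent. The motivating applications violate this: a product stays out of stock until the next delivery, and a server stays down until it is repaired. For a Markov process with mixing time $\tau$, one can run the algorithm of Schneider and Zimmert on $\tilde O(\tau)$ interleaved, nearly independent subsequences. This gives $\tilde O(\sqrt{\tau KT})$. The loss looks natural, since $T$ rounds contain only about $T/\tau$ independent sets, and the usual loss estimates have errors of order $\sqrt{\tau T}$. Buyukkalayci et al. (2026) study Markovian contexts for linear bandits with a fixed reward parameter. For adversarial losses, we know of no earlier efficient algorithm that avoids the factor $\sqrt\tau$.

**Contributions**

- We measure dependence by one parameter $\tau$, which covers mixing, drift and corruption (Sec. 2).
- We give a polynomial-time algorithm with regret $O(\sqrt{KT\log K})+\tilde O(K^{16}\tau)$, under bandit feedback and with an unknown availability process (Thm. 3, Sec. 3).
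- We show that the term linear in $\tau$ is necessary. Even against rankings, improving it in polynomial time would give a PAC learner for DNF (Thm. 7, Sec. 4).

## 2. Problem Statement

**Notation.** Let $[K]=\{1,\dots,K\}$, with $K\ge2$ and $T\ge3$. Logarithms are natural. We write $\mathcal P(S)\subset\mathbb R^K$ for the distributions supported in $S$, $H$ for Shannon entropy, and $\|x\|_A^2=x^\top Ax$. The notation $O(\cdot)$ hides only absolute constants, and $\tilde O(\cdot)$ also hides logarithms.

### 2.1 Setup

Loss vectors $\ell_1,\dots,\ell_T\in[0,1]^K$ are fixed in advance. In round $t$, the learner sees a nonempty random set $S_t\subseteq[K]$, plays $i_t\in S_t$, and observes only $\ell_t(i_t)$. Let $\mathcal F_t$ be generated by $S_1,i_1,\dots,S_t,i_t$.

**Dependent Availabilities.** The sets have *dependence at most* $\tau\ge1$ if there is a distribution $\nu$ on nonempty subsets of $[K]$ such that, almost surely, for every $0\le s<T$,
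$$\sum_{t=s+1}^T\big\|\mathbf P(S_t\in\cdot\mid\mathcal F_s)-\nu\big\|_{\rm TV}\le\tau. \tag{1}$$
The learner is given $\tau$, but neither $\nu$ nor the process. Some examples follow.

- I.i.d. sets satisfy (1) with $\tau=1$.
- Let $S_t$ be a function of a hidden Markov chain with mixing time $t_{\rm mix}$, on any state space and from any initial state. Then (1) holds with $\tau=2t_{\rm mix}$.
- If the distance at lag $k$ is at most $k^{-a}$, with $0<a<1$, then (1) holds with $\tau=T^{1-a}/(1-a)$.
- Independent sets with laws $\nu_t$ satisfy (1) with $\tau=1+\sum_t\|\nu_t-\nu\|_{\rm TV}$.
- Let a non-anticipating adversary replace at most $C\ge1$ sets of an i.i.d. sequence. Then (1) holds with $\tau=C$.

### 2.2 Objective

A policy $\pi$ maps each nonempty set $S$ to an element of $S$. As in Saha et al. (2020), the regret is
$$R_T=\max_\pi\ \mathbf E\Big[\sum_{t=1}^T\ell_t(i_t)-\ell_t(\pi(S_t))\Big].$$

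**Remark 1.** For $T\ge K$, regret $\Omega(\sqrt{KT})$ is unavoidable even when every action is always available (Auer et al., 2002). Our goal is to approach this bound with no factor depending on $\tau$ in front of $\sqrt T$.

## 3. Proposed algorithm: Dependent Availabilities

**Algorithm description.** The algorithm runs in epochs. In each epoch it fixes a reference policy, measures the loss gaps between pairs of actions, and tilts the policy towards the actions that have done better in that epoch. We call the tilt a *bet*. The reference policy is updated when the epoch ends. The parameters are
$$\gamma=\frac1{\lceil K^4\log^3T\rceil},\quad \epsilon=\frac{\gamma}{2^{11}},\quad m=\Big\lceil\frac{2560\,\tau\log T}{\epsilon^2}\Big\rceil,\quad n_0=\frac m\gamma,\quad \alpha=\frac1{2\log T},$$
$$\eta=\min\Big\{\sqrt{\frac{\log K}{KT}},\ \frac{\gamma}{2^{15}n_0}\Big\},\quad \Lambda=\frac{\gamma}{128\eta},\quad \kappa=\frac1{4K\Lambda},\quad\lambda=\frac{256}\kappa .$$
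In particular, $\Lambda\ge256n_0$.

*Pairs.* A pair is $e=(i,j)$ with $i<j$. Let $b_e\in\mathbb R^K$ be $1$ at $i$, $-1$ at $j$, and $0$ elsewhere. For a distribution $p$, set
$$h_e(p)=\tfrac12\big(p_ip_j+\tfrac1K\min\{p_i,p_j\}\big).$$
This vanishes unless both actions are in the support of $p$. It satisfies
$$\sum_{e\ni i}h_e(p)\le p_i,\qquad p_ip_j\le2h_e(p),\qquad\min\{p_i,p_j\}\le2Kh_e(p). \tag{2}$$

*Reference policy.* With the usual conventions at zero, let
$$\chi_e(p)=p_i\log\frac{p_i+p_j}{p_i}+p_j\log\frac{p_i+p_j}{p_j},\qquad F(x)=x(2-\log x).$$
The function $\chi_e$ is concave with values in $[0,\log2]$, and $F$ is concave and increasing on $[0,1]$. So $F\circ\chi_e$ is concave with values in $[0,2]$. In epoch $k$, the reference policy is
$$p^S=\operatorname*{argmax}_{p\in\mathcal P(S)}\ \Big\langle p,\sum_{k'<k}\hat r^S_{k'}\Big\rangle+\frac{H(p)}\eta+\sum_ew_eF(\chi_e(p)). \tag{3}$$
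The estimated regrets $\hat r^S_{k'}$ are defined in (6). Each pair has a weight $w_e$ and a *deadline* $d_e=mw_e/\lambda$.

*Heavy and light pairs.* Within an epoch, a counter $N_e$ accumulates $h_e(p^{S_t})$. Let $n_e$ be the number of rounds it needs to reach $m$, and put $\hat h_e=m/n_e$. A pair is *heavy* if $n_e\le n_0$, and *light* otherwise. After $n_0$ rounds of the epoch, we form
$$L=\sum_{e\text{ heavy}}\hat h_eb_eb_e^\top,\qquad Q=\big(b_e^\top L^+b_{e'}\big)_{e,e'\text{ heavy}},\qquad A=\begin{pmatrix}32\eta Q&0\\0&\kappa I\end{pmatrix}. \tag{4}$$
Here $L^+$ is the pseudoinverse, and the second block of $A$ is indexed by the light pairs.

*Estimates.* A vector $G$, indexed by pairs, accumulates the observed gaps (Alg. 1). Suppose the epoch lasts $n$ rounds, and put $\bar n_e=\min\{n,n_e\}$. If $n\le n_0$, the epoch is *short*, and all gap estimates $\hat\Delta_e$ and bonuses $\beta_e$ are zero. Otherwise,
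$$\begin{aligned}
&\hat\Delta_e=(QG_{\rm heavy})_e,&&\beta_e=0&&\text{for heavy }e,\\
&\hat\Delta_e=\bar n_eG_e/m,&&\beta_e=2\bar n_e+2\epsilon|\hat\Delta_e|&&\text{for light }e.
\end{aligned}\tag{5}$$
For $e=(i,j)$, write $\hat\Delta_{ij}=-\hat\Delta_{ji}=\hat\Delta_e$ and $\beta_{ij}=\beta_{ji}=\beta_e$. The estimated regret against $i\in S$ is
$$\hat r_k^S(i)=\sum_{j\in S\setminus\{i\}}p_j^S\big(\hat\Delta_{ji}+\beta_{ji}\big). \tag{6}$$

> **Algorithm 1: Sleeping-BET**
>
> **Input:** $K,T,\tau$. **Initialize:** $w_e=\lambda$ for all pairs.
>
> **For** epochs $k=1,2,\dots$:
>
> 1. Let $s$ be the number of rounds played so far. Set $N=0$, $G=0$, $A=0$, and define the policy by (3).
> 2. **For** $u=1,2,\dots$, with $t=s+u$:
>    - Receive $S_t$ and set $h_{t,e}=h_e(p^{S_t})$. Call $e$ *live* if $u>n_0$ and $N_e\ge m$.
>    - Set $v_t=AG$ and play $i_t\sim q_t=p^{S_t}-\sum_ev_{t,e}h_{t,e}b_e$.
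>    - Set $g_{t,e}=\mathbf 1(e\text{ live})\,h_{t,e}\,b_e(i_t)\,\ell_t(i_t)/q_t(i_t)$.
>    - Update $G\leftarrow G+g_t$ and $N_e\leftarrow N_e+h_{t,e}$. If $u=n_0$, compute $A$ by (4).
>    - Say that $e$ *times out* if $N_e<m$ and $u\ge d_e$.
>    - End the epoch if $\|G\|_A^2\ge\Lambda$, or some pair times out, or $t=T$.
> 3. Store the estimates (5). Multiply $w_e$ by $1+\alpha$ for every pair that timed out.

Lem. 8 in the appendix shows that $q_t$ is a distribution on $S_t$.

*What is new.* Suppose the available set is redrawn only every $\tau$ rounds. The estimator of Saha et al. (2020) divides a loss by the average probability of playing its action. It then fluctuates by about $\sqrt{\tau T}$, even if all actions have the same loss. Estimating gaps removes this common fluctuation, but the gap estimates can still be that noisy.

We do not try to reduce this remaining noise. Its cost in the regret analysis is at most about $\frac14\|G\|_A^2$ per epoch. But $G$ is a sum that the learner watches as it grows, and the bets $v_t=AG$ win about $\frac12\|G\|_A^2$ on any sequence of sets. An epoch that reaches $\|G\|_A^2\ge\Lambda$ therefore ends with a surplus. This surplus also covers the errors in $\hat h_e$ and the bias caused by dependence.

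The argument needs each update to be small relative to the regularizer, which can fail for pairs that are rarely compared. The deadlines detect such pairs and increase their weights. This is cheap, because such pairs carry little entropy at that moment.

Several ingredients are borrowed. Running one learner per set on shared estimates follows Balseiro et al. (2019) and Saha et al. (2020). Schneider and Zimmert (2023) also use policies frozen over epochs. Preconditioning by $L^+$ is a form of natural gradient (Kakade, 2001). Betting on a trend at little cost relative to a baseline appears in Even-Dar et al. (2008) and Kapralov and Panigrahy (2011). Optimistic bonuses go back to EXP3.P (Auer et al., 2002).

Assumption (1) enters only through the next two lemmas.

**Lemma 1 (Stopped sums).** *Let $\sigma\le\sigma'\le T$ be stopping times. Let $f_1,\dots,f_T$ be $\mathcal F_\sigma$-measurable functions from sets to $[-1,1]$. Then*
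$$\Big|\,\mathbf E\Big[\sum_{\sigma<t\le\sigma'}\big(f_t(S_t)-\mathbf E_{S\sim\nu}f_t(S)\big)\ \Big|\ \mathcal F_\sigma\Big]\Big|\le4\tau .$$

Fix an epoch $k$ that starts after round $s$. Write $\mathbf E_k$ for expectation given $\mathcal F_s$, and put $h_e=\mathbf E_{S\sim\nu}h_e(p^S)$. For the analysis, let the counters run until round $T$ with this epoch's policy, and set $n_e=\infty$ if $N_e$ never reaches $m$.

**Lemma 2 (Concentration of the counters).** *Given $\mathcal F_s$, the following event $\mathcal G$ has probability at least $1-K^2T^{-8}$. For every pair $e$:*

*(a) $h_eu\le2m$ for all integers $u\le\min\{n_e,T-s\}$;*

*(b) if $n_e<\infty$, then $|h_e/\hat h_e-1|\le\epsilon$.*

**Theorem 3 (Sleeping-BET: Regret Analysis).** *For every loss sequence and every availability process with dependence at most $\tau$, Alg. 1 satisfies*
$$R_T=O\Big(\sqrt{KT\log K}+\tau K^{16}\log K\,\log^{13}T\Big).$$

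**Proof.** We show that $R_T=O(\eta^{-1}\log K+\eta KT)$. This suffices, because $n_0/\gamma=O(\tau K^{16}\log^{13}T)$. Since $R_T\le T$, we may assume $1/\eta\le T$.

Let $\Psi_k^S$ be the maximum value in (3), and let $\Psi_k=\mathbf E_{S\sim\nu}\Psi_k^S$. In epoch $k$, sums over $t$ run from $s+1$ to $s+n$, and $G,A$ denote final values. Let $J_k$ be the number of pairs that time out, and put $\Delta_{ij}=\sum_t(\ell_t(i)-\ell_t(j))$. The appendix proves the following three lemmas under the assumption $1/\eta\le T$.

**Lemma 4 (Gain of the bets).**
$$\mathbf E_k\sum_t\langle q_t-p^{S_t},\ell_t\rangle\le\mathbf E_k\Big[192\eta Kn-\tfrac12\|G\|_A^2\Big]+2\tau+1 .$$

**Lemma 5 (Bias).** *For all $i\ne j$,*
$$\mathbf E_k\big[\Delta_{ji}-\hat\Delta_{ji}-\beta_{ji}\big]\le2n_0+8\epsilon\Lambda/\gamma+1 .$$

**Lemma 6 (Growth of the potential).**
$$\mathbf E_k[\Psi_{k+1}-\Psi_k]\le\mathbf E_k\Big[\tfrac14\|G\|_A^2+66K\lambda J_k\log T\Big]+8n_0+64\epsilon\Lambda/\gamma+1 .$$

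Fix a policy $\pi$, and let $X_k=\mathbf E_{S\sim\nu}\,\hat r_k^S(\pi(S))$. For $i\ne j$, let $\omega_{ji}=\mathbf E_{S\sim\nu}[p_j^S\mathbf 1(\pi(S)=i)]$. These weights are $\mathcal F_s$-measurable and sum to at most one. Lem. 1, with $f_t(S)=\langle p^S,\ell_t\rangle-\ell_t(\pi(S))$, gives
$$\mathbf E_k\sum_tf_t(S_t)\le4\tau+\mathbf E_k\sum_{i\ne j}\omega_{ji}\Delta_{ji}=4\tau+\mathbf E_kX_k+\sum_{i\ne j}\omega_{ji}\,\mathbf E_k\big[\Delta_{ji}-\hat\Delta_{ji}-\beta_{ji}\big].$$
Combine this with Lem. 4, 5 and 6. The deterministic terms add up to at most $11n_0+72\epsilon\Lambda/\gamma\le\Lambda/8$. Hence
$$\begin{aligned}
\mathbf E_k\sum_t\big(\ell_t(i_t)-\ell_t(\pi(S_t))\big)\le\mathbf E_k\Big[&X_k-\Psi_{k+1}+\Psi_k+192\eta Kn\\
&+66K\lambda J_k\log T+\Big(\frac\Lambda8-\frac14\|G\|_A^2\Big)\Big].
\end{aligned}\tag{7}$$

We sum (7) over the epochs, of which there are at most $T$.

The regularizer in (3) vanishes at point masses. So $\sum_kX_k$ is at most the potential after the last update, and the first three terms sum to at most $\Psi_1\le\eta^{-1}\log K+K^2\lambda$.

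A pair can time out only while $d_e\le T$, and each timeout multiplies $d_e\ge1$ by $1+\alpha$. Each pair thus times out at most $1+4\log^2T$ times, so $\sum_kJ_k\le3K^2\log^2T$.

The last term of (7) is negative when $\|G\|_A^2\ge\Lambda$. Every other epoch either has a timeout or is the final one. We conclude that
$$R_T\le\frac{\log K}\eta+K^2\lambda+192\eta KT+198K^3\lambda\log^3T+(3K^2\log^2T+1)\frac\Lambda8 .$$
Finally, $\Lambda\le\lambda=8K\gamma/\eta\le8/(\eta K^3\log^3T)$. So the terms containing $\lambda$ or $\Lambda$ are $O(1/\eta)$. ∎

Little needs to be known about $\tau$. Put $\tau^*=\sqrt{KT}/(K^{16}\log^{14}T)$. If $\tau^*\ge1$, running Alg. 1 with $\tau^*$ gives regret $O(\sqrt{KT\log K})$ for every process with dependence at most $\tau^*$. For large $T$, this includes polynomial mixing at any rate $k^{-a}$ with $a>1/2$.

The constants and the power of $K$ in the additive term are large, and we have not optimized them. The improvement over $\sqrt{\tau KT}$ applies once $T/\tau$ exceeds a polynomial in $K$ and $\log T$.

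**Remark 2.** It is enough that (1) hold for all $s$ outside an event $\mathcal B$ of probability at most $T^{-2}$. In that case, run Alg. 1 with $2\tau+1$.

To see this, let $\sigma$ be the first $s$ with $\mathbf P(\mathcal B\mid\mathcal F_s)>1/T$, or $T$ if there is none. Replace the sets after $\sigma$ by independent draws from $\nu$. Doob's inequality gives $\mathbf P(\sigma<T)\le1/T$, so the regret changes by at most $2$. Let $D_s$ be the left side of (1) for the original process. For the new process, the left side is zero if $s\ge\sigma$. If $s<\sigma$, it is at most $D_s+\mathbf E[D_\sigma\mid\mathcal F_s]\le2\tau+1$, by the argument of Lem. 1.

In particular, if the *expected* distance at lag $k$ is at most $e^{-k/t_0}$ with $t_0\ge1$, then Markov's inequality shows that Thm. 3 holds with $\tau=O(t_0\log T)$.

### 3.1 Computational Complexity

The algorithm stores $O(K^2)$ numbers per epoch, namely $w_e$, $\hat\Delta_e$ and $\beta_e$. When $S_t$ arrives, it replays (3) and (6) for that set alone. This takes one concave maximization in at most $K$ variables for each epoch so far. The running time is therefore $\mathrm{poly}(K,T)$.

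Exact maximizers are assumed only for convenience. Fix a deterministic solver whose output is within $\ell_1$ distance $T^{-10}$ of the maximizer of (3), where (3) is built from the solver's own earlier outputs. Strong concavity makes this possible in polynomial time. Lem. 2, 4 and 5 hold for any reference policy. In Lem. 6, passing to the exact maximizer changes $\hat r_k^S$ by $O(T^{-8})$ and $h_e$ by $O(T^{-10})$, which the slack in (7) absorbs.

## 4. Lower Bounds: Dependent Availabilities

A *ranking* is a policy that plays the first available action in a fixed order.

**Theorem 7.**

*(a) Let $K\le T$ and $1\le\tau\le\min\{T,2^{K-2}\}$. Every algorithm has regret $\Omega(\sqrt{KT}+\tau)$ on some instance with dependence at most $\tau$.*

*(b) Fix $0<c<a\le1$. Suppose a polynomial-time algorithm has expected regret at most $\mathrm{poly}(K)\,T^{a-c}$ against rankings whenever the dependence is at most $T^a$. Then a polynomial-time algorithm has expected regret at most $\mathrm{poly}(K)\,n^{1-c/a}$ against rankings on every fixed sequence of $n$ sets and losses.*

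**Proof.** (a) By Remark 1, it suffices to prove a bound of $n/2$, where $n=\lfloor\tau\rfloor$. Let $S_1,\dots,S_n$ be distinct sets containing $\{1,2\}$, and let all later sets be $\{1\}$. Then (1) holds with $\nu$ the point mass at $\{1\}$.

In each of the first $n$ rounds, give loss $0$ to one of the actions $1,2$, chosen by a fair coin, and loss $1$ to all other actions. The learner's expected loss in these rounds is at least $n/2$. Since the sets are distinct, some policy has loss zero in them. Some outcome of the coins therefore gives regret at least $n/2$.

(b) Extend the given sequence to length $T=\lceil n^{1/a}\rceil$ by rounds with $S_t=\{1\}$. These rounds contribute no regret, and the dependence is at most $n\le T^a$. Run the assumed algorithm. ∎

An algorithm as in the conclusion of (b) would PAC learn DNF formulas in polynomial time. This is the reduction of Kanade and Steinke (2014); see Emamjomeh-Zadeh et al. (2021) for the passage from expected to high-probability regret.

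Now take $\tau=T^a$ with $0<a\le1$, and $\log_2T+2\le K\le T^{o(1)}$. By Thm. 3 and Thm. 7(a), the minimax regret is $T^{\max\{1/2,\,a\}+o(1)}$, and it is attained in polynomial time. A bound of order $\sqrt{\tau T}$ has exponent $(1+a)/2$, which is larger for every $a<1$.

## 5. Conclusion and Future Work

For sleeping bandits with adversarial losses, temporal dependence in the action sets costs only an additive term, and that term is linear in the mixing time. Three questions remain. The first is the right power of $K$ in the additive term. The second is whether stationarity allows $\sqrt T$ regret beyond $\tau\approx\sqrt T$, since our lower bounds use non-stationary processes. The third is whether betting removes the factor $\sqrt\tau$ in linear and combinatorial bandits.

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Computing*, 2002.
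- S. Balseiro, N. Golrezaei, M. Mahdian, V. Mirrokni, J. Schneider. Contextual bandits with cross-learning. *NeurIPS*, 2019.
- K. Buyukkalayci, O. Hanna, C. Fragouli. Mixing makes Markovian contexts cheap for linear bandits. arXiv:2603.12530, 2026.
- E. Emamjomeh-Zadeh, C.-Y. Wei, H. Luo, D. Kempe. Adversarial online learning with changing action sets: efficient algorithms with approximate regret bounds. *ALT*, 2021.
- T. van Erven, J. Mayo, J. Olkhovskaya, C.-Y. Wei. An improved algorithm for adversarial linear contextual bandits via reduction. *NeurIPS*, 2025.
- E. Even-Dar, M. Kearns, Y. Mansour, J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 2008.
- M. I. Gordin. The central limit theorem for stationary processes. *Dokl. Akad. Nauk SSSR*, 1969.
- S. Kakade. A natural policy gradient. *NeurIPS*, 2001.
- V. Kanade, H. B. McMahan, B. Bryan. Sleeping experts and bandits with stochastic action availability and adversarial rewards. *AISTATS*, 2009.
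- V. Kanade, T. Steinke. Learning hurdles for sleeping experts. *ACM Trans. Computation Theory*, 2014.
- M. Kapralov, R. Panigrahy. Prediction strategies without loss. *NeurIPS*, 2011.
- R. Kleinberg, A. Niculescu-Mizil, Y. Sharma. Regret bounds for sleeping experts and bandits. *Machine Learning*, 2010.
- H. Liu, C.-Y. Wei, J. Zimmert. Bypassing the simulator: near-optimal adversarial linear contextual bandits. *NeurIPS*, 2023.
- G. Neu, M. Valko. Online combinatorial optimization with stochastic decision sets and adversarial losses. *NeurIPS*, 2014.
- A. Saha, P. Gaillard, M. Valko. Improved sleeping bandits with stochastic action sets and adversarial rewards. *ICML*, 2020.
- J. Schneider, J. Zimmert. Optimal cross-learning for contextual bandits with unknown context distributions. *NeurIPS*, 2023.

---

# Supplementary

## A. Appendix for Sec. 3

### A.1 Proof of Lem. 1

Condition (1) also holds at a stopping time, by splitting according to its value. Put $\xi_t=f_t(S_t)-\mathbf E_\nu f_t$. The functions $f_t$ are known at time $\sigma$ and take values in an interval of length $2$. Hence
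$$\Big|\mathbf E\Big[\sum_{t>\sigma}\xi_t\ \Big|\ \mathcal F_\sigma\Big]\Big|\le2\tau,\qquad\Big|\mathbf E\Big[\sum_{t>\sigma'}\xi_t\ \Big|\ \mathcal F_{\sigma'}\Big]\Big|\le2\tau .$$
Subtract the second sum from the first and use the tower rule. ∎

### A.2 Proof of Lem. 2

We use an exponential form of the martingale approximation of Gordin (1969). Fix $e$, and put
$$\xi_t=h_e(p^{S_t})-h_e,\qquad Y_t=\sum_{t'>t}\mathbf E[\xi_{t'}\mid\mathcal F_t].$$
Then $|\xi_t|\le1$, $|Y_t|\le\tau$ by (1), and $\mathbf E[\xi_t+Y_t\mid\mathcal F_{t-1}]=Y_{t-1}$.

Let $\theta=\pm\epsilon/(32\tau)$ and $x=\theta\xi_t/(1+\theta Y_t)$. Since $|\theta|\tau\le1/4$, we have $|x|\le1/3$, and
$$\log(1+x)\ge x-x^2\ge\theta\xi_t-\tfrac43\theta^2\tau|\xi_t|-\tfrac{16}9\theta^2|\xi_t|\ge\theta\xi_t-4\theta^2\tau|\xi_t| .$$
Consequently,
$$e^{\theta\xi_t-4\theta^2\tau|\xi_t|}(1+\theta Y_t)\le1+\theta(\xi_t+Y_t).$$
It follows that
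$$(1+\theta Y_{s+u})\exp\Big(\sum_{t=s+1}^{s+u}\big(\theta\xi_t-4\theta^2\tau|\xi_t|\big)\Big)$$
is a nonnegative supermartingale in $u$. Its first factor lies in $[3/4,5/4]$. Apply Ville's inequality for both signs of $\theta$. With probability at least $1-T^{-8}$, both exponents stay below $\log(4T^8)\le10\log T$ for all $u$.

Let $N_e(u)$ be the counter after $u$ rounds. Using $|\xi_t|\le h_e(p^{S_t})+h_e$ and the definition of $m$, we obtain
$$|N_e(u)-h_eu|\le\frac\epsilon8\big(N_e(u)+h_eu+m\big)\quad\text{for all }u\le T-s .$$
For $u\le n_e$ we have $N_e(u)\le m+1\le(1+\epsilon/8)m$, which gives (a). At $u=n_e$ we also have $N_e(u)\ge m$. Thus
$$|h_en_e-m|\le1+\tfrac\epsilon8\cdot5m\le\epsilon m,$$
which is (b). Take a union bound over the pairs. ∎

### A.3 Deterministic bounds

Let $B$ be the matrix whose rows are $b_e^\top$ for heavy $e$, and let $\hat D=\mathrm{diag}(\hat h_e)_{e\text{ heavy}}$. Then $\hat D\succeq\gamma I$, $L=B^\top\hat DB$ and $Q=BL^+B^\top$. So $Q\hat D$ is the orthogonal projection onto the range of $B$ for the norm $\|\cdot\|_{\hat D}$. In particular,
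$$\|Qx\|_{\hat D}^2=x^\top Qx,\qquad\hat h_eQ_{ee}\le1,\qquad\sum_{e\text{ heavy}}\hat h_eQ_{ee}\le K. \tag{8}$$

**Lemma 8.** *In every epoch:*

*(a) $A\succeq0$ and $A_{ee}\le1/(4\Lambda)$.*

*(b) $q_t\in\mathcal P(S_t)$ and $q_t\ge p^{S_t}/2$.*

*(c) At the end, $\|G\|_A^2\le4\Lambda$. If the epoch is not short, then $\|G_{\rm light}\|_2\le4\sqrt K\Lambda$, $\|QG_{\rm heavy}\|_{\hat D}\le4\Lambda/\sqrt\gamma$, and $|\hat\Delta_e|\le1/(32\eta)$ for heavy $e$.*

*(d) $\bar n_e\le2d_e$.*

*(e) If $1/\eta\le T$, then $K,\lambda\le T$ and $|\hat\Delta_e|+\beta_e\le3T^2$.*

**Proof.** (a) For heavy $e$, (8) gives $A_{ee}\le32\eta/\gamma=1/(4\Lambda)$. For light $e$, $A_{ee}=\kappa$.

(b) At the start of each round, $\|G\|_A^2<\Lambda$. So $|v_{t,e}|\le\sqrt{A_{ee}}\,\|G\|_A\le1/2$. By (2), $|q_t(i)-p_i^{S_t}|\le p_i^{S_t}/2$. The total mass is unchanged because the entries of $b_e$ sum to zero.

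(c) By (2) and (b), $\|g_t\|_1\le2$. So $\|g_t\|_A\le\Lambda^{-1/2}\le\sqrt\Lambda$, and the last round raises $\|G\|_A$ to at most $2\sqrt\Lambda$. The other bounds follow from (4), (8) and $|(AG)_e|\le\sqrt{A_{ee}}\,\|G\|_A\le1$.

(d) If $n_e>\lceil d_e\rceil$, the epoch ends within $\lceil d_e\rceil\le2d_e$ rounds.

(e) We have $T\ge1/\eta\ge2^{15}K^4$ and $\lambda=8K\gamma/\eta\le1/\eta$. Now use (c) for heavy pairs, and $|G_e|\le2T$, $\bar n_e\le T$ for light pairs. ∎

From now on $1/\eta\le T$, so $\mathcal G$ fails with conditional probability at most $T^{-6}$.

### A.4 Proof of Lem. 4

Given $\mathcal F_{t-1}$ and $S_t$, the mean of $g_{t,e}$ is $\mathbf 1(e\text{ live})\,h_{t,e}\langle b_e,\ell_t\rangle$. Also, $v_{t,e}=0$ unless $e$ is live. Hence $\langle p^{S_t}-q_t,\ell_t\rangle$ is the conditional mean of $\langle v_t,g_t\rangle$.

The matrix $A$ is constant over the rounds in which $g_t$ can be nonzero. Expanding the square gives
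$$\sum_t\langle v_t,g_t\rangle=\tfrac12\|G\|_A^2-\tfrac12\sum_t\|g_t\|_A^2 . \tag{9}$$

If $i_t=i$, then Cauchy–Schwarz and (2) give
$$\|g_t\|_A^2\le\frac1{q_t(i)^2}\Big(\sum_{e\ni i}h_{t,e}\sqrt{A_{ee}}\Big)^2\le\frac{p_i^{S_t}}{q_t(i)^2}\sum_{e\ni i}h_{t,e}A_{ee}.$$
By Lem. 8(b), the conditional mean of $\|g_t\|_A^2$ is thus at most $f(S_t)$, where $f(S)=4\sum_eh_e(p^S)A_{ee}\in[0,1]$. This function is known at the stopping time $s+\min\{n,n_0\}$, up to which $g_t=0$. Lem. 1 yields
$$\mathbf E_k\sum_t\|g_t\|_A^2\le\mathbf E_k\Big[4n\sum_eh_eA_{ee}\Big]+4\tau .$$

On $\mathcal G$, heavy pairs have $h_e\le2\hat h_e$. If $A\ne0$, light pairs have $h_e\le2m/n_0=2\gamma$. So by (8),
$$\sum_eh_eA_{ee}\le64\eta K+K^2\gamma\kappa=96\eta K .$$
The complement of $\mathcal G$ contributes at most $T\cdot T^{-6}\le1$. Substituting into (9) proves the lemma. ∎

### A.5 Proof of Lem. 5

Let $e$ be the pair formed by $i$ and $j$, and put $\Delta_e=\sum_t\langle b_e,\ell_t\rangle$. We must bound the mean of $Z=\pm(\Delta_e-\hat\Delta_e)-\beta_e$ for a fixed sign. There are three disjoint cases.

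*The epoch is short.* Then $Z\le n_0$.

*The epoch is not short and $e$ is light.* This is the event $\{\bar n_e>n_0\}$, which is known at the stopping time $\sigma=s+\bar n_e$. If the epoch ends at $\sigma$, then $G_e=0$ and $Z\le n-2n\le0$.

Otherwise $\bar n_e=n_e$ and $\hat\Delta_e=G_e/\hat h_e$. Let $\Delta_e'$ be the part of $\Delta_e$ incurred after $\sigma$, so that $|\Delta_e-\Delta'_e|\le n_e$. The pair is live in exactly these later rounds. Lem. 1, with $f_t(S)=h_e(p^S)\langle b_e,\ell_t\rangle$, gives
$$\big|\mathbf E[G_e\mid\mathcal F_\sigma]-h_e\,\mathbf E[\Delta_e'\mid\mathcal F_\sigma]\big|\le4\tau .$$
The event $|h_e/\hat h_e-1|\le\epsilon$ is $\mathcal F_\sigma$-measurable. On it, dividing by $h_e$ gives
$$\big|\mathbf E[\Delta'_e-\hat\Delta_e\mid\mathcal F_\sigma]\big|\le2\epsilon\,\mathbf E\big[|\hat\Delta_e|\ \big|\ \mathcal F_\sigma\big]+\frac{8\tau n_e}m .$$
Since $m\ge8\tau$, the bonus covers both errors, and $\mathbf E[Z\mid\mathcal F_\sigma]\le0$.

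*The epoch is not short and $e$ is heavy.* This event is known at $\sigma=s+\min\{n,n_0\}$. So is the event that $|h_{e'}/\hat h_{e'}-1|\le\epsilon$ for all heavy $e'$. Assume both, and put
$$z=\mathbf E\Big[\sum_{\sigma<t\le s+n}\ell_t\ \Big|\ \mathcal F_\sigma\Big],\qquad\bar G=\mathbf E[G_{\rm heavy}\mid\mathcal F_\sigma],\qquad D=\mathrm{diag}(h_{e'})_{e'\text{ heavy}} .$$
By Lem. 1, $\bar G=DBz+\zeta$ with $\|\zeta\|_\infty\le4\tau$. Since $Q\hat DBz=Bz$, the error $\delta=Q\bar G-Bz$ satisfies
$$\delta=Q\hat D\big((\hat D^{-1}D-I)Bz+\hat D^{-1}\zeta\big).$$
The projection $Q\hat D$ does not increase $\|\cdot\|_{\hat D}$. Therefore
$$\|\delta\|_{\hat D}\le\epsilon\|Bz\|_{\hat D}+\frac{4K\tau}{\sqrt\gamma}\le\epsilon\|\delta\|_{\hat D}+\epsilon\|Q\bar G\|_{\hat D}+\frac{4K\tau}{\sqrt\gamma}.$$
Lem. 8(c) and Jensen's inequality give $\|Q\bar G\|_{\hat D}\le4\Lambda/\sqrt\gamma$. Using $m\ge8K\tau$,
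$$|\delta_e|\le\frac{\|\delta\|_{\hat D}}{\sqrt\gamma}\le\frac{8\epsilon\Lambda+8K\tau}\gamma\le\frac{8\epsilon\Lambda}\gamma+n_0 .$$
The first $n_0$ rounds add at most $n_0$. So $\mathbf E[Z\mid\mathcal F_\sigma]\le2n_0+8\epsilon\Lambda/\gamma$.

The outcomes excluded in the last two cases lie outside $\mathcal G$. There $Z\le T+3T^2$, so they contribute at most $1$. ∎

### A.6 Proof of Lem. 6

Fix $S$ and write $p=p^S$. The entropy has infinite inward slope at the boundary, and the other terms of (3) are finite and concave. So $p$ has full support on $S$. By first-order optimality, the objective of epoch $k$ at any $p'\in\mathcal P(S)$ equals $\Psi_k^S-\mathcal D(p')$, where $\mathcal D$ is the Bregman divergence at $p$ of the negated regularizer. Hence
$$\Psi_{k+1}^S-\Psi_k^S=\max_{p'\in\mathcal P(S)}\Big\{\langle p',\hat r_k^S\rangle+\alpha\sum_{e\text{ timed out}}w_eF(\chi_e(p'))-\mathcal D(p')\Big\}. \tag{10}$$

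Only pairs inside $S$ contribute. For such a pair $e=(i,j)$, put $y=p_i+p_j$, $\rho=p_i/y$ and $\chi=\chi_e(p)$. Define $y',\rho',\chi'$ from $p'$ in the same way, with $\rho'$ arbitrary if $y'=0$.

The Bregman divergence of $-\chi_e$ is $y'\,\mathrm{kl}(\rho',\rho)$, where $\mathrm{kl}$ is the binary relative entropy. That of $-F$ is $d(\chi',\chi)=\chi'\log(\chi'/\chi)-\chi'+\chi$. By the chain rule, that of $-F\circ\chi_e$ is $F'(\chi)\,y'\,\mathrm{kl}(\rho',\rho)+d(\chi',\chi)$. Since $F'(\chi)\ge1$,
$$\mathcal D(p')\ge\frac{\mathrm{KL}(p'\|p)}\eta+\sum_ew_e\,y'\,\mathrm{kl}(\rho',\rho)+\sum_ew_e\,d(\chi',\chi).$$
We use these three terms for the heavy pairs, the light pairs and the timeouts, respectively. In a short epoch, only the timeouts matter. Assume for now that $\mathcal G$ holds.

*Heavy pairs.* Let $r$ be the part of $\hat r_k^S$ that comes from heavy pairs. Antisymmetry gives $\langle p,r\rangle=0$, and Lem. 8(c) gives $\eta\|r\|_\infty\le1$. By $e^x\le1+x+x^2$ on $[-1,1]$ and Cauchy–Schwarz,
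$$\langle p',r\rangle-\frac{\mathrm{KL}(p'\|p)}\eta\le\frac1\eta\log\sum_ip_ie^{\eta r_i}\le\eta\sum_ip_ir_i^2\le2\eta\sum_{e\text{ heavy}}p_ip_j\hat\Delta_e^2 .$$
Average over $S\sim\nu$, and use $\mathbf E_\nu[p_ip_j]\le2h_e\le4\hat h_e$ and (8). The result is at most
$$8\eta\,G_{\rm heavy}^\top QG_{\rm heavy}. \tag{11}$$

*Light pairs.* A light pair contributes to $\langle p',\hat r_k^S\rangle$ the amount
$$(p_j'p_i-p_i'p_j)\hat\Delta_e+(p_i'p_j+p_j'p_i)\beta_e=yy'\big((\rho'-\rho)x+2\rho(1-\rho)\beta_e\big),$$
where $x=(1-2\rho)\beta_e-\hat\Delta_e$. By (5) and Lem. 8(c,d),
$$|x|\le\frac{2\bar n_e(m+|G_e|)}m,\qquad\frac{|x|}{w_e}\le\frac{4(m+|G_e|)}\lambda\le1 .$$
The same exponential bound, applied to a Bernoulli($\rho$) variable, gives
$$(\rho'-\rho)yx-w_e\,\mathrm{kl}(\rho',\rho)\le\frac{\rho(1-\rho)y^2x^2}{w_e}=\frac{p_ip_jx^2}{w_e}.$$
Also $y'\le1$ and $y\rho(1-\rho)\le\min\{p_i,p_j\}$. After subtracting $w_ey'\,\mathrm{kl}(\rho',\rho)$, the contribution of the pair is thus at most
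$$\frac{p_ip_jx^2}{w_e}+2\min\{p_i,p_j\}\,\beta_e .$$
Average over $S\sim\nu$, using (2) and $h_e\bar n_e\le2m$. The result is at most
$$\frac{32(m+|G_e|)^2}\lambda+16K\big(m+\epsilon|G_e|\big)\le\frac\kappa4G_e^2+m+16K\big(m+\epsilon|G_e|\big).$$
There are at most $K^2/2$ pairs, $\|G_{\rm light}\|_1\le4K^{3/2}\Lambda$, and $1/\gamma\ge K^4$. So the sum over light pairs is at most
$$\frac\kappa4\|G_{\rm light}\|_2^2+8n_0+\frac{64\epsilon\Lambda}\gamma . \tag{12}$$

*Timeouts.* Differentiating in $\chi'$ and using $\alpha\le1/2$,
$$\sup_{\chi'\ge0}\big\{\alpha F(\chi')-d(\chi',\chi)\big\}=(1+\alpha)e^{\alpha/(1+\alpha)}\chi^{1/(1+\alpha)}-\chi\le3\chi^{1/(1+\alpha)} .$$
Let $\mu=\min\{p_i,p_j\}$. Then $\chi\le\mu(1+\log(1/\mu))\le\mu^{1-\alpha}/\alpha$, so $\chi^{1/(1+\alpha)}\le\mu^{1-2\alpha}/\alpha$.

If $e$ times out, then $d_e\le n<n_e$. By Lem. 2(a) and (2), $\mathbf E_\nu\,\mu\le4Km/d_e$. This upper bound is at least $1/T$, and $T^{2\alpha}=\exp(1)$. By Jensen's inequality, the average contribution of the timeout is at most
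$$\frac{3w_e}\alpha\Big(\frac{4Km}{d_e}\Big)^{1-2\alpha}\le\frac{3\exp(1)}\alpha\cdot\frac{4Kmw_e}{d_e}\le66K\lambda\log T . \tag{13}$$

The quadratic terms in (11) and (12) add up to $\frac14\|G\|_A^2$. So on $\mathcal G$, the bounds (10)–(13) give
$$\Psi_{k+1}-\Psi_k\le\tfrac14\|G\|_A^2+66K\lambda J_k\log T+8n_0+64\epsilon\Lambda/\gamma .$$

Finally, a pair that times out has $w_e\le\lambda T$. So (10) and Lem. 8(e) always give $\Psi_{k+1}-\Psi_k\le3T^2+K^2\lambda T\le T^6$. The complement of $\mathcal G$ therefore contributes at most $1$. ∎
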